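# *Surrogate Subgraphs*: Complete directed distortion encodings from chromatic number above log log N

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homomorphism distortion encoding describes an attributed graph by comparing it with a family of *proxy* graphs. We ask which families lose no information when homomorphisms run from the proxies to the graph and the proxies may carry arbitrary attributes. Our main result is a version of the sparse incomparability lemma that holds inside a prescribed host. Every graph on $N\ge16$ vertices with chromatic number above $\mathrm{poly}(n,r)\cdot\log\log N$ contains, for each $n$-vertex graph $G$, a subgraph that maps to $G$ and maps to exactly the same graphs of order at most $r$ as $G$. A fractional chromatic number above $\mathrm{poly}(n,r)$ also suffices. For subgraph-closed families, we show that the encoding (i) is an isometry if the chromatic number is not $O(\log\log N)$ or the fractional chromatic number is unbounded, (ii) is incomplete if the chromatic number is bounded, and (iii) is complete on bipartite graphs exactly when the degeneracy is unbounded. Whether unbounded chromatic number always suffices remains open.

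## 1 Introduction

A basic question about any graph encoding built from patterns is which patterns are needed. Homomorphism *counts* from all graphs determine a graph up to isomorphism (Lovász, 1967). So do counts from 2-degenerate graphs (Dvořák, 2010), and the power of other sparse families is under active study (Neuen & Seppelt, 2026).

Carrasco et al. (2025) replace counts by the *graph homomorphism distortion*, the smallest worst-case change of attributes along a homomorphism. They establish completeness on $n$-vertex graphs by using all $n$-vertex graphs as proxies. They leave open what other proxy families capture.

**Proxy families: finding witnesses in a given graph.** Even with constant attributes, this is a question in structural graph theory. If $G$ has no homomorphism to $H$, we need a proxy that maps to $G$ but not to $H$. The sparse incomparability lemma constructs such witnesses with large girth (Nešetřil & Rödl, 1989; Nešetřil & Zhu, 2004). A given family need not contain these particular graphs, however. It need not contain highly chromatic graphs of large girth at all (Nguyen & Walczak, 2026). We therefore look for witnesses inside a graph of which we know only the order and the chromatic number.

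Our **contributions** are as follows:

- We find a *surrogate* of every small attributed graph inside every $N$-vertex graph whose chromatic number exceeds a suitable multiple of $\log\log N$.
- We remove the dependence on $N$ for the fractional chromatic number and for arc graphs.
- We deduce that the corresponding subgraph-closed families give isometric directed encodings.
- We characterize the subgraph-closed families whose directed encoding is complete on bipartite graphs.

## 2 Background

Graphs are finite, simple and undirected, and $|G|$ is the number of vertices. We write $G\to H$ if there is a homomorphism from $G$ to $H$. The chromatic and fractional chromatic numbers are $\chi$ and $\chi_f$. The *degeneracy* of a graph is the largest minimum degree of a subgraph. The *arc graph* of a loopless digraph has the arcs as vertices, two arcs being adjacent if the head of one is the tail of the other.

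An *attributed graph* $G$ carries a function $f_G$ from $V(G)$ to a fixed nonzero normed space. Following Carrasco et al. (2025), we set
$$\operatorname{dis}(G,H)=\min_{\varphi\colon G\to H}\ \max_{v\in V(G)}\|f_G(v)-f_H(\varphi(v))\|,$$
with $\min\emptyset=\infty$, and $\mathrm d_{\mathrm{HD}}(G,H)=\max(\operatorname{dis}(G,H),\operatorname{dis}(H,G))$. Composing homomorphisms gives
$$\operatorname{dis}(F,H)\le \operatorname{dis}(F,G)+\operatorname{dis}(G,H).\tag{1}$$

## 3 Surrogate Subgraphs

The encoding of Carrasco et al. has entries $\mathrm d_{\mathrm{HD}}(F,G)$. For subgraph-closed families, this symmetric form fails for a simple reason. If the family omits $K_p$, then every entry of $K_p$ and of $K_{p+1}$ is infinite. We thus keep only the direction from the proxy to the graph.

**Definition 1 (Directed encoding).** For a family of graphs $\mathcal F$, let
$$\vec\Gamma(G)_{\mathcal F}=[\operatorname{dis}(F,G)]_F,$$
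where $F$ ranges over the nonempty members of $\mathcal F$ with all possible attribute functions. The family is *complete* if equal encodings imply $\mathrm d_{\mathrm{HD}}(G,H)=0$. It is *isometric* if, for all $G$ and $H$,
$$\sup_F|\operatorname{dis}(F,G)-\operatorname{dis}(F,H)|=\mathrm d_{\mathrm{HD}}(G,H),$$
where $|\infty-\infty|=0$.

With constant attributes, this encoding is the Boolean left profile studied by ten Cate et al. (2023). By (1), the supremum never exceeds $\mathrm d_{\mathrm{HD}}(G,H)$. It is attained by proxies of the following kind.

**Definition 2 (Surrogate).** An attributed graph $F$ is an *$r$-surrogate* of $G$ if $\operatorname{dis}(F,G)=0$ and $\operatorname{dis}(F,H)=\operatorname{dis}(G,H)$ for every attributed graph $H$ with $|H|\le r$.

### 3.1 Existence of surrogates

We first isolate a property of the host that does not involve attributes. All proofs are in Appendices B and C.

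**Definition 3 (Forcing graph).** Let $X$ be a graph and let $n,r\ge2$. Given $c\colon V(X)\to[n]$ and $h\colon V(X)\to[r]$, we call $c(v)$ the *label* of $v$ and $(c(v),h(v))$ its *value*. The *quotient* $Q(c,h)$ is the graph on $[n]\times[r]$ in which two distinct values are adjacent if they occur at the ends of an edge of $X$. A *rainbow clique* is a clique of the form $\{(i,\phi(i)):i\in[n]\}$.

We call $X$ *$(n,r)$-forcing* if there is a $c$ such that $Q(c,h)$ has a rainbow clique for every $h$.

**Lemma 1 (Forcing yields surrogates).** *If $X$ is $(n,r)$-forcing, then every attributed graph with at most $n$ vertices has an $r$-surrogate whose underlying graph is a subgraph of $X$.*

**Theorem 2 (Surrogates in a prescribed host).** *There is an absolute constant $C$ with the following property. Let $n,r\ge2$ and $\kappa=C(nr)^{15}$. A graph $X$ with $N\ge16$ vertices is $(n,r)$-forcing if any of the following holds:*

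1. *$\chi(X)>\kappa\ln\ln N$;*
2. *$\chi_f(X)>\kappa$;*
3. *$X$ is an arc graph and $\chi(X)\ge4^{2nr+1}$.*

Part 1 is the main result. Part 2 has a short proof, but the standard bound $\chi\le(1+\ln N)\chi_f$ turns it only into a threshold of order $\log N$.

**From $\log N$ to $\log\log N$.** Suppose that $X$ is not forcing. A vertex that shares its value with a neighbor can then rule out one label for itself from the values around it. Random labels cannot be predicted often from little information, so most vertices can be colored with few colors.

Repeating this on the uncolored vertices would take about $\log N$ rounds, each with new colors. We instead control *where* the uncolored vertices lie. The Kahn–Kalai theorem supplies a sparse list of sets, one of which always remains uncolored. We use this list to promote uncolored vertices through a hierarchy of levels. A compression argument then shows that the promotions cannot continue, which is a contradiction.

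### 3.2 Discriminative power: complete proxy families

**Theorem 3 (Complete families).** *Let $\mathcal F$ be closed under subgraphs.*

1. *If $\chi$ is bounded on $\mathcal F$, then $\mathcal F$ is not complete.*
2. *The family $\mathcal F$ is isometric if $\chi(F)/\ln\ln|F|$ is unbounded over its members with $|F|\ge16$. The same holds if $\chi_f$ is unbounded on $\mathcal F$, or if $\mathcal F$ contains arc graphs of unbounded chromatic number.*

Thus 2-degenerate proxies, which suffice for counts, do not suffice for distortions. On bipartite graphs we obtain an exact answer.

**Theorem 4 (Bipartite dichotomy).** *For a family $\mathcal F$ closed under subgraphs, the following are equivalent:*

1. *$\mathcal F$ is complete on bipartite attributed graphs;*
2. *$\mathcal F$ is isometric on bipartite attributed graphs;*
3. *$\mathcal F$ has unbounded degeneracy.*

## 4 Large Girth and Its Shortcomings

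Erdős and Hajnal asked whether every graph of huge chromatic number has a subgraph of large girth and large chromatic number. Rödl (1977) proved the triangle-free case, and Steiner (2026) proved the version for odd girth. Li (2026) treated graphs whose number of edges is polynomial in their chromatic number. Kohlmeyer and Kruer showed that the general answer is negative, using arc graphs (see Nguyen & Walczak, 2026).

Theorem 2 retains a main use of large girth, which is to imitate an arbitrary graph against small targets.

**Corollary 5 (Prescribed homomorphisms).** *Let $X$ satisfy a hypothesis of Theorem 2 with $r\ge n$, and let $|G|\le n$. Then $X$ has a subgraph $F$ such that $F\to G$ and, for every graph $H$ with $|H|\le r$, we have $F\to H$ if and only if $G\to H$. In particular, $\chi(F)=\chi(G)$.*

For example, a suitable Kneser graph $G$ (Lovász, 1978) gives a subgraph with any prescribed chromatic number $k\ge2$ and fractional chromatic number below $2+\varepsilon$. By part 3 of Theorem 2, this holds even inside the known counterexamples to the girth problem, once their chromatic number is large enough.

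Corollary 5 controls much more than odd girth. It does not subsume Steiner's theorem, which needs no growth condition.

## 5 Discussion

Any subgraph-closed family whose chromatic number outgrows $\log\log N$ recovers the homomorphism distortion exactly through its directed encoding. No further structure is required.

**Limitations and future work.** We do not obtain a full characterization on all graphs. Apart from the arc graph case, families with bounded $\chi_f$ and unbounded chromatic number of order $O(\log\log N)$ remain undecided. We do not know whether the factor $\log\log N$ is necessary. Our results also require freely chosen attributes on the proxies, and they give no efficient algorithm for evaluating the encoding.

## A Extended Background

We use Theorem 1.1 of Park & Pham (2024) for properties with threshold at least $1/2$.

**Kahn–Kalai theorem.** *There is an absolute constant $K_0\ge1$ with the following property. Let $\mathcal B$ be a nonempty family of subsets of an $N$-element set, $N\ge2$, that is closed under supersets and satisfies $|\mathcal B|\le2^{N-1}$. Then there is a family $\mathcal U$ such that every member of $\mathcal B$ contains a member of $\mathcal U$ and*
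$$\sum_{U\in\mathcal U}(2K_0\log_2N)^{-|U|}\le\tfrac12 .$$

We also use three standard facts.

- There are nonnegative vertex weights of total $1$ under which every independent set has weight at most $1/\chi_f$.
- For real $0<x\le L$, we have $\sum_{i\le x}\binom Li\le(eL/x)^x$.
- The minimum of $M$ possibly dependent $\mathrm{Bin}(i,p)$ variables has expectation at least $ip-\sqrt{(i/2)\ln M}$. This follows from Hoeffding's lemma.

## B Proofs of Results on Surrogates

Throughout, $X=(V,E)$, $Y=[n]\times[r]$ and $R=nr\ge4$.

**Proof of Lemma 1.** Let $c$ witness that $X$ is forcing, and assume $V(G)\subseteq[n]$. Let $F$ have vertex set $c^{-1}(V(G))$ and attributes $f_G\circ c$. Its edges are the edges $uv\in E$ with $c(u)c(v)\in E(G)$. Then $\operatorname{dis}(F,G)=0$, so (1) gives $\operatorname{dis}(F,H)\le\operatorname{dis}(G,H)$.

Conversely, let $h\colon F\to H$ be a homomorphism with $V(H)\subseteq[r]$. Extend $h$ arbitrarily to $V$, and take a rainbow clique $\{(i,\phi(i))\}$ in $Q(c,h)$. For each $ij\in E(G)$, some edge of $F$ has values $(i,\phi(i))$ and $(j,\phi(j))$. Since $n\ge2$, each $(i,\phi(i))$ with $i\in V(G)$ is also the value of a vertex of $F$. Hence $\phi$ restricts to a homomorphism $G\to H$ whose distortion is at most that of $h$. ∎

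### B.1 Ruling out a label

In B.1–B.3, assume that $X$ is not $(n,r)$-forcing. For each $c\in[n]^V$, fix $h_c$ such that $Q_c=Q(c,h_c)$ has no rainbow clique. Write $y_c(v)=(c(v),h_c(v))$.

Let $Q$ be any graph on $Y$ without a rainbow clique, and let $P\subseteq Y$. The elements of $P$ that are adjacent to all other elements of $P$ form a clique. Let $g(Q,P)$ be the least label that does not occur in this clique.

**Lemma 6.** *Let $P$ be a set of values $y_c(u)$ of neighbors $u$ of $v$. If $y_c(v)\in P$, then $c(v)\ne g(Q_c,P)$.*

**Proof.** The value $y_c(v)$ is adjacent in $Q_c$ to every other element of $P$. It therefore belongs to the clique above, and its label is $c(v)$. ∎

### B.2 Proof of Theorem 2, part 1

Set
$$\gamma=\frac1{10R^3},\qquad D=\gamma^{-3},\qquad \beta=\frac{\gamma}{10n},$$
$$\ell=\lceil\log_2N\rceil,\qquad q=\frac1{2K_0\ell},\qquad \theta=\frac\ell q,\qquad \Theta=2\ell\theta .$$
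Let $m$ be the least positive integer with
$$e^{\beta m}\ge\big((\ell+1)(mR+2)\Theta\big)^2,\tag{2}$$
and let $k=2mRD$. Then $m=O(R^4\ln(R\ell))$, so $2k\le CR^{15}\ln\ln N$ for an absolute constant $C$. We assume $\chi(X)>2k$ and derive a contradiction.

**Step 1: A list of sets, one of which stays uncolored.** Let
$$\mathcal B=\{J\subseteq V:\chi(X-J)\le k\}.$$
This family contains $V$ and is closed under supersets. It never contains both a set and its complement, so $|\mathcal B|\le2^{N-1}$. By the Kahn–Kalai theorem, there is a family $\mathcal U$ such that
$$\text{every }J\in\mathcal B\text{ contains some }U\in\mathcal U,\qquad \sum_{U\in\mathcal U}q^{|U|}\le\tfrac12.\tag{3}$$
This use of complements follows Alweiss et al. (2021).

**Step 2: A process on levels.** Choose $c^1,\dots,c^m\in[n]^V$ independently and uniformly. Write $y^s=y_{c^s}$ and $Q^s=Q_{c^s}$. For each level $t\ge0$, we maintain

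- a set $W_t$ of *members*,
- a set $B_t\subseteq W_t$ of *blocked* vertices,
- a set $T_t^s$ of *announced* vertices for each $s\in[m]$.

Initially $W_0=V$ and all other sets are empty. Sets only grow. The values *seen* by a vertex $v$ are
$$P_t^s(v)=\{y^s(u):u\in T_t^s,\ uv\in E\}.$$

To *update* level $t$, perform the following operations in order. The second is a fingerprint rule in the style of Kleitman & Winston (1982).

- **(U1)** Add $W_{t+2}$ to every $T_t^s$.
- **(U2)** Call a triple $(s,u,y)\in[m]\times W_t\times Y$ *eligible* if it has never been asked at level $t$ and $u$ has at least $D$ neighbors $v\in W_t$ with $y\notin P_t^s(v)$. While an eligible triple exists, *ask* the first one in a fixed order. The answer is "yes" if $y^s(u)=y$, and in that case add $u$ to $T_t^s$.
- **(U3)** Add to $B_t$ every $v\in W_t$ such that $y^s(v)\in P_t^s(v)$ for all $s$.

Put $J_t=B_t\setminus W_{t+1}$ and $J=\bigcup_tJ_t$. A *promotion* $(t,A)$, where $t\ge1$, adds a nonempty set $A\subseteq J_{t-1}$ to $W_t$. Step 4 specifies how promotions are chosen.

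We update levels $0,\dots,\ell-1$ in this order at the start and after each promotion. The result of such a round of updates is a *state*. We always have $W_{t+1}\subseteq B_t\subseteq W_t$, so the sets $J_t$ are pairwise disjoint.

Level $t$ *overflows* if $|B_t|>\gamma|W_t|$. The process stops at the first state with an overflow. Promotions are made only from states without one, so at all times
$$|W_{t+1}|\le\gamma|W_t|\quad\text{for all }t.\tag{4}$$
In particular, $W_t=\emptyset$ for $t\ge\ell$.

**Step 3: Every state satisfies $J\in\mathcal B$.** Let $v\notin J$, and let $t(v)$ be the largest $t$ with $v\in W_t$. Then $v\notin B_{t(v)}$. By (U3), we can choose $s$ with $y^s(v)\notin P_{t(v)}^s(v)$. Give $v$ the *type*
$$\big(t(v)\bmod2,\ s,\ y^s(v)\big).$$

Suppose that adjacent vertices $u,v$ have the same type $(\cdot,s,y)$, with $t(u)\ge t(v)=t$. Since $y\notin P_t^s(v)$, we have $u\notin T_t^s$. By (U1), $u\notin W_{t+2}$, and parity gives $t(u)=t$.

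Now let $u$ be any vertex of type $(\cdot,s,y)$ that has a neighbor of the same type, and let $t=t(u)$. We have shown that all such neighbors have level $t$ and that $u\notin T_t^s$. The triple $(s,u,y)$ was therefore never asked at level $t$, since its answer would have been "yes". It is not eligible, so $u$ has fewer than $D$ neighbors of its type.

Each of the $2mR$ types thus induces a $D$-colorable graph. Hence $\chi(X-J)\le k$.

**Step 4: Choosing promotions.** Consider all tuples $\mathbf U=(U_0,\dots,U_{\ell-1})$ of disjoint, possibly empty sets whose union $U$ belongs to $\mathcal U$. In a given state, define for $0\le t\le\ell$
$$\lambda_t(\mathbf U)=(q/\ell)^{|U|}\prod_{j=t}^{\ell-1}\theta^{|U_j|}\,\mathbf 1[U_j\subseteq J_j],\qquad \Lambda_t=\sum_{\mathbf U}\lambda_t(\mathbf U).$$
By (3), $\Lambda_\ell\le1/2$. Since $\theta=\ell/q$ and the sets $J_j$ are disjoint, $\Lambda_0$ counts the members of $\mathcal U$ contained in $J$. Step 3 and (3) give $\Lambda_0\ge1$. In particular, every $\Lambda_t$ is positive.

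For $1\le t\le\ell$, define a probability distribution on subsets of $V$ by
$$\pi_t(A)=\frac1{\Lambda_t}\sum_{\mathbf U:\,U_{t-1}=A}\lambda_t(\mathbf U).$$
Crucially, $\pi_t$ depends only on the levels $j\ge t$. We have
$$\frac{\Lambda_{t-1}}{\Lambda_t}=\sum_{A\subseteq J_{t-1}}\pi_t(A)\,\theta^{|A|}.$$

The product of these $\ell$ ratios is at least $2$. Let $t$ be the least index whose ratio is at least $2^{1/\ell}$, and note that $2^{1/\ell}\ge1+1/(2\ell)$. The term $A=\emptyset$ is at most $1$, so the other terms sum to at least $1/(2\ell)$.

Choose a nonempty $A\subseteq J_{t-1}$ with probability proportional to $\pi_t(A)\theta^{|A|}$, and make the promotion $(t,A)$. The state determines $t$. Conditional on the labelings and the past,
$$\Pr[A\text{ is chosen}]\le2\ell\,\pi_t(A)\,\theta^{|A|}\le\pi_t(A)\,\Theta^{|A|}.\tag{5}$$

A promotion is available in every state without an overflow. Each promotion increases $\sum_t|W_t|$, which is at most $2N$ by (4). The process therefore reaches an overflow with probability $1$.

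**Step 5: Recording an overflow.** We now bound the probability of an overflow by counting execution records, in the spirit of Moser & Tardos (2010).

Fix $t<\ell$ and $w\ge1$. Let $\mathcal E_{t,w}$ be the event that, in the final state, level $t$ overflows and $|W_t|=w$. On this event,
$$\sum_{j\ge t}|W_j|\le2w,\qquad |W_{t+2}|\le\gamma^2w,\qquad \gamma^2w\ge1.\tag{6}$$
The first two bounds follow from (4). For the third, $B_t\ne\emptyset$ implies $T_t^1\ne\emptyset$. Thus either $W_{t+2}\ne\emptyset$, or some triple was asked at level $t$ and $w\ge D$.

Call a promotion $(j,A)$ *deep* if $j\ge t$. Other promotions, and the updates following them, change nothing on levels $j\ge t$. List the deep promotions in order as $(j_1,A_1),\dots,(j_p,A_p)$. By (6), $p\le\sum_i|A_i|\le2w$.

The *record* of the run consists of $A_1,\dots,A_p$ and the following *advice*. Whenever vertices are listed in order of arrival, ties are broken by a fixed order on $V$.

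1. The sequence $j_1,\dots,j_p$. There are at most $(\ell+1)^{2w}$ possibilities.

2. The quotients $Q^1,\dots,Q^m$. There are at most $2^{mR^2}$ possibilities.

3. The vectors $(y^s(u))_{s\in[m]}$ for $u\in W_{t+2}$, in order of arrival and padded to length $\lfloor\gamma^2w\rfloor$. There are at most $R^{m\gamma^2w}$ possibilities.

4. The answers on levels $j\ge t$, in chronological order and padded with "no" to length $2mRw$. For fixed $j$ and $s$, each "yes" creates at least $D$ new pairs $(v,y)$ with $v\in W_j$ and $y\in P_j^s(v)$. In total, at most $2mRw/D$ answers are therefore "yes". There are at most $(eD)^{2mRw/D}$ possibilities.

5. One symbol for each pair $(j,v)$ with $j\ge t$ and $v\in W_j$, in order of arrival and padded to length $2w$. The symbol is $*$ if $v$ never joins $B_j$. Otherwise it is the value of $\sum_s|P_j^s(v)|$ when $v$ joins $B_j$. There are at most $(mR+2)^{2w}$ possibilities.

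We claim that the advice and $A_1,\dots,A_i$ determine $W_j$, $B_j$, $T_j^s$ and all seen sets, for every $j\ge t$, in the state after the $i$th deep promotion. For $i=0$, this means the first state. To prove the claim, replay the updates in order.

- Operation (U1) needs only values on $W_{j+2}\subseteq W_{t+2}$, which item 3 supplies.
- In (U2), the replay so far determines the next question. Item 4 supplies its answer, and a "yes" reveals the announced value.
- In (U3), a member $v$ joins $B_j$ at the first execution at which $\sum_s|P_j^s(v)|$ equals its symbol in item 5. Indeed, seen sets only grow, so equal sums at two times imply equal seen sets.

Consequently, the advice and $A_1,\dots,A_{i-1}$ determine the distribution $\pi^{(i)}=\pi_{j_i}$ used in the $i$th deep promotion.

**Step 6: An overflow is unlikely.** Fix a record that can occur on $\mathcal E_{t,w}$. It determines the final set $B_t$ and the final seen sets on level $t$. By Lemma 6, labelings that produce this record satisfy
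$$c^s(v)\ne g\big(Q^s,P_t^s(v)\big)\qquad\text{for all }v\in B_t,\ s\in[m].$$
The record fixes every right-hand side. Such labelings therefore have total probability at most
$$(1-1/n)^{m|B_t|}\le e^{-\gamma mw/n}=e^{-10\beta mw}.$$

Condition on labelings that can produce the record. The levels $j\ge t$ are then a function of the deep promotions made so far, and they agree with the replay as long as these promotions follow the record. Whether the next promotion is deep is known before its set is drawn. Applying (5) at successive deep promotions bounds the conditional probability of the record by
$$\Theta^{2w}\prod_{i=1}^p\pi^{(i)}(A_i).$$

For fixed advice, each $\pi^{(i)}$ is a probability distribution determined by the preceding sets. The products $\prod_i\pi^{(i)}(A_i)$ thus sum to at most $1$ over all records with this advice. Summing over the advice gives
$$\Pr[\mathcal E_{t,w}]\le\big((\ell+1)(mR+2)\Theta\big)^{2w}\cdot2^{mR^2}\cdot R^{m\gamma^2w}\cdot(eD)^{2mRw/D}\cdot e^{-10\beta mw}.$$

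The first factor is at most $e^{\beta mw}$ by (2). Each of the next three is at most $e^{R^2\gamma^2mw}\le e^{\beta mw}$. Here we use $\gamma^2w\ge1$ from (6) and $\ln(eD)=1+3\ln(1/\gamma)\le1/\gamma$. Hence
$$\Pr[\mathcal E_{t,w}]\le e^{-6\beta mw}\le(4\ell)^{-w}.$$
The probability of an overflow is therefore at most $\ell\sum_{w\ge1}(4\ell)^{-w}<1$. This contradicts Step 4. ∎

### B.3 Proof of Theorem 2, part 2

Take vertex weights as in Appendix A. As in Mohar & Wu (2020), order the vertices $v_1,\dots,v_N$ by nonincreasing weight. Set
$$\varepsilon=\frac1{2n^2R^2},\qquad d=\left\lceil\frac{\ln(4n)}{\varepsilon}\right\rceil.$$
Choose $c\in[n]^V$ uniformly. Independently, put each vertex in a set $T$ with probability $\varepsilon$. Let $P(v)$ be the set of values $y_c(u)$ of the earlier neighbors $u\in T$ of $v$. Call $v$ *lucky* if $c(v)=g(Q_c,P(v))$.

Fix $T$ and $i$, and let $\tau=|T\cap\{v_1,\dots,v_i\}|$. As $c$ varies, the vector $(g(Q_c,P(v_j)))_{j\le i}$ takes at most $e^{R^2\tau}$ values. Indeed, it is constant if $\tau=0$. Otherwise it is determined by one of $2^{\binom R2}$ quotients and $\tau$ values.

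The number of agreements of $c$ with any fixed vector is $\mathrm{Bin}(i,1/n)$. By Appendix A and Jensen's inequality, the expected number of lucky vertices among the first $i$ is at least
$$\frac in-\mathbb E\sqrt{\frac{iR^2\tau}2}\ \ge\ \frac in-iR\sqrt{\frac\varepsilon2}=\frac i{2n}.$$
By summation by parts, the lucky vertices have expected weight at least $1/(2n)$.

Let $S_c$ consist of the vertices with fewer than $d$ earlier neighbors of their own value. It induces an $Rd$-colorable graph, so its weight is at most $Rd/\chi_f(X)$.

By Lemma 6, a lucky vertex has no earlier neighbor of its own value in $T$. Given $c$, a vertex outside $S_c$ is therefore lucky with probability at most $e^{-\varepsilon d}\le1/(4n)$. It follows that
$$\frac1{2n}\le\frac{Rd}{\chi_f(X)}+\frac1{4n}.$$
Thus $\chi_f(X)\le4nRd=O(R^7)$, which proves the contrapositive. ∎

### B.4 Proof of Theorem 2, part 3

We combine the vertex types of Harner & Entringer (1972) with a pullback along an optimal coloring, as used by Steiner (2026).

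Let $X$ be the arc graph of $Z$, and let $p=2^{2R+1}$. Coloring each arc by the color of its tail shows that $\chi(Z)\ge\chi(X)\ge p^2$. Forcing passes to supergraphs, so we may delete vertices until $\chi(Z)=p^2$.

Properly color $Z$ by the points of the affine plane $\mathbb F_p^2$. Every arc then determines one of the $p+1$ directions of the plane. Obtain $c$ by mapping these directions onto $[n]$.

Let $h$ be arbitrary. The *type* of a vertex of $Z$ is the pair consisting of the set of values on its incoming arcs and the set of values on its outgoing arcs. There are at most $4^R$ types, so some type class $S$ has $\chi(Z[S])>p$.

The $p$ parallel lines of any one direction thus fail to color $Z[S]$ properly. Hence $Z[S]$ contains an arc of every direction. Choose arcs $e_1,\dots,e_n$ in $Z[S]$ with $c(e_i)=i$.

The head of $e_i$ has the same type as the tail of $e_j$, so it has an outgoing arc with the value of $e_j$. The values of $e_1,\dots,e_n$ therefore form a rainbow clique. ∎

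## C Proofs of Results on Distinction Capabilities

**Proof of Theorem 3.** Suppose that $\chi\le k$ on $\mathcal F$. Give $K_k$ and $K_{k+1}$ the constant attribute $0$. For both graphs, the entry at $F$ is $\max_v\|f_F(v)\|$, although their distance is infinite. This proves part 1.

For part 2, take $G$ and $H$, and let $n=r=\max(|G|,|H|,2)$. By Theorem 2 and Lemma 1, some attributed member $F$ of $\mathcal F$ is an $r$-surrogate of $G$. Then
$$|\operatorname{dis}(F,H)-\operatorname{dis}(F,G)|=\operatorname{dis}(G,H).$$
Exchanging $G$ and $H$ and using (1) completes the proof. ∎

**Proof of Theorem 4.** Statement 2 clearly implies statement 1.

*Statement 1 implies statement 3.* Suppose that the degeneracy is at most $d\ge1$. Let $G=K_{2d+1,2d+1}$ have pairwise distinct attributes.

Let $H$ have a vertex $(i,S)$, with attribute $f_G(i)$, for every $i\in V(G)$ and every set $S$ of $d$ neighbors of $i$. Join $(i,S)$ and $(j,S')$ if $j\in S$ or $i\in S'$. The projection $H\to G$ is an attribute-preserving homomorphism. In particular, $H$ is bipartite.

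Every $F\in\mathcal F$ has an orientation with out-degrees at most $d$. A homomorphism $\varphi\colon F\to G$ lifts to $H$ by sending $v$ to $(\varphi(v),S)$, where $S$ contains the images of the out-neighbors of $v$. Projection and lifting preserve distortion, so $G$ and $H$ have the same encoding.

If $\operatorname{dis}(G,H)=0$, there is a homomorphism of the form $i\mapsto(i,S_i)$. This forces $|E(G)|\le d|G|$, which is false. Hence $\mathcal F$ is not complete on bipartite graphs.

*Statement 3 implies statement 2.* Fix $n,r\ge2$, let $\varepsilon=1/(16n\ln r)$, and let $d$ be sufficiently large. The family contains a bipartite graph of minimum degree at least $d$, with sides $A,B$ and $|A|\ge|B|$.

Put each vertex of $B$ in a set $T$ with probability $\varepsilon$, and give it a uniform label in $[n]$, all independently. Let $S\subseteq A$ consist of the vertices that have neighbors of all labels in $T$. A given vertex of $A$ lies outside $S$ with probability at most $ne^{-\varepsilon d/n}\le1/8$. By Markov's inequality, we can fix an outcome with
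$$|S|\ge|A|/2\ge d/2,\qquad |T|\le4\varepsilon|B|\le8\varepsilon|S|.$$

Now label $S$ uniformly at random. For $h\colon S\cup T\to[r]$, let $Q\subseteq Y\times Y$ record the pairs of values on edges from $S$ to $T$. Call $h$ *bad* if $Q$ contains no product $L\times P$ in which both $L$ and $P$ contain every label.

Suppose that $h$ is bad. For $a\in S$, the set $P(a)$ of values of its neighbors in $T$ contains every label. Hence the set $\{y:\{y\}\times P(a)\subseteq Q\}$ misses a label. This set contains the value of $a$. So the label of each $a\in S$ avoids a label determined by $Q$ and $h|_T$. The probability that a bad $h$ exists is thus at most
$$2^{R^2}r^{|T|}e^{-|S|/n}\le2^{R^2}e^{-d/(4n)}<1.$$

Fix labels for which no $h$ is bad. Let $G$ be bipartite with $|G|\le n$, and identify its two sides with sets of labels on $S$ and on $T$, respectively. Keep the vertices and edges that map to vertices and edges of $G$, and pull back the attributes. The proof of Lemma 1, with $L\times P$ in place of the rainbow clique, shows that this subgraph is an $r$-surrogate of $G$. Isometry follows as in Theorem 3. ∎

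**Proof of Corollary 5.** Apply Theorem 2 and Lemma 1 with all attributes equal to $0$. Taking $H=K_j$ for $j\le n$ gives $\chi(F)=\chi(G)$. ∎
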